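# The Cost of Reusing a Sketch in the Central Path Method

Claude

*Autonomous unpublished manuscript*

## Abstract

The oblivious sketching-based central path method of Song and Yu (2021) uses a new sketch with about $\sqrt n$ rows in every iteration. We ask whether one sketch can serve the whole run. We study their sketched Newton system with exact weights and bounded steps, allow any right-hand side that the sketch can express, and count the iterations needed to multiply the duality gap by $\delta$. Put $L=\log(n/\delta)$.

For every *fixed* sketch with at most $cn^{2/3}/L^{7/3}$ rows, we construct a linear program that needs $\Omega(\delta^{-1/2})$ iterations, even in an $\ell_\infty$ neighborhood of width $1/2$. The exponent of $\delta$ is tight.

In contrast, one *random* sketch with $O(\sqrt n\log^2n)$ rows, drawn independently of the program, achieves $O(nL\log^{3/2}n)$ iterations with high probability for $\delta\ge\exp(-n)$. This method stays in a neighborhood of width $n^{-1/2}$. In that neighborhood, every random sketch with at most $c\sqrt n/L^{5/2}$ rows again needs $\Omega(\delta^{-1/2})$ iterations on some program. The threshold $\sqrt n$ comes from fitting an ellipsoid through random points.

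## 1. Introduction

Randomized dimension reduction is one of the main tools for making the iterations of a linear programming solver cheap. Consider a program $\min_{Ax=b,x\ge0}c^\top x$ with $n$ variables and $A$ of full row rank. Cohen et al. (2019) sample the right-hand side of the Newton system adaptively. Lee et al. (2019) sketch its solution obliviously, at the price of feasibility. Song and Yu (2021) obtain obliviousness and feasibility together by solving

$$
X\delta_s+S\delta_x=\sqrt{XS}\,z,\qquad A\delta_x=0,\qquad A^\top\delta_y+\delta_s=0,\tag{1}
$$

where $z=R^\top R(XS)^{-1/2}\delta_\mu$ and $R$ is a random sketch.

Their sketches can be drawn before the program is seen. However, each is used only once, so the method needs about $\sqrt n$ sketches with about $n$ rows in total. This raises the following question:

*Can one small sketch be reused along the entire central path, and can the same sketch work for every linear program?*

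In this work, we answer both parts for system (1) at the sketch size of Song and Yu. A random sketch can be reused, at a polynomial cost in iterations. No sketch works efficiently for every program.

We use the following model, in which $t=x^\top s/n$ is the normalized gap.

**Definition 1.1 (Run).** Let $V\subseteq\mathbb R^n$ be a subspace, $\theta\in(0,1/2]$ and $\delta\in(0,1)$. A *$(V,\theta)$-run to accuracy $\delta$* is a sequence of strictly feasible primal-dual points with the following properties.

1. The first point has $xs=\mathbf 1$ and the last has $t\le\delta$.
2. Every point has $t\le2$ and $\|xs/t-\mathbf 1\|_\infty\le\theta$.
3. Every step solves (1) for some $z\in V$, with $\|\delta_x/x\|_\infty,\|\delta_s/s\|_\infty\le\theta$.

Here $V$ is the span of the rows of all sketches in use. The vector $z\in V$ may be chosen with unlimited computation and full knowledge of the program. We call a sketch *public* if the program may depend on it, and *secret* otherwise.

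Our main results are as follows. From here on, $c$ and $C$ denote positive absolute constants.

**Theorem 1.2 (Public sketches).** *Let $\delta\in(0,1)$, $L=\log(n/\delta)$ and $1\le r\le cn^{2/3}/L^{7/3}$. For every subspace $V$ of dimension at most $r$, there is a strictly feasible linear program on which every $(V,1/2)$-run to accuracy $\delta$ has at least $c/\sqrt\delta$ steps.*

**Theorem 1.3 (Secret sketches).** *Let $n$ be sufficiently large, $\delta\in(0,1)$ and $L=\log(n/\delta)$.*

*(a) Let $V$ be spanned by $\mathbf 1$ and $\lceil C\sqrt n\log^2n\rceil$ independent standard Gaussian vectors. Fix a strictly feasible program and $\delta\ge\exp(-n)$. With probability at least $1-1/n$, Algorithm 1 produces a $(V,n^{-1/2})$-run to accuracy $\delta$ with $O(nL\log^{3/2}n)$ steps.*

*(b) Let $1\le r\le c\sqrt n/L^{5/2}$, and take any distribution on subspaces $V$ of dimension at most $r$. There is a strictly feasible program such that, with probability at least $1-1/n$, every $(V,n^{-1/2})$-run to accuracy $\delta$ has at least $c/\sqrt\delta$ steps.*

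**Remark 1.4.** The single row $\mathbf 1^\top$ always gives a run with $O(n/(\theta\sqrt\delta))$ steps (Lemma A.5), so both lower bounds have the right exponent of $\delta$. The hard programs have real data, $\Theta(n)$ constraints and a bounded feasible region. For $\delta=\exp(-n^{1/15})$, the sketch in Theorem 1.3(a) handles any given program in polynomially many steps with high probability. Yet each realization of it needs $\exp(\Omega(n^{1/15}))$ steps on some program.

Our contributions are the following.

- We show that fixing a small set of sketches in advance changes the worst-case dependence on accuracy from $\log(1/\delta)$ to $\delta^{-1/2}$.
- We show that a secret sketch avoids this loss, by using the second-order error of the Newton step to recenter.
- In the neighborhood of width $n^{-1/2}$, we determine the size of a reusable secret sketch up to factors polynomial in $L$.

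We count iterations only and claim no improvement in running time.

### 1.1. Related works

**Linear programming.** The closest work is Song and Yu (2021). Van den Brand (2020) derandomized Cohen et al. (2019) using right-hand sides that depend on the iterates. Jiang et al. (2026) recently reached time $n^{\omega+o(1)}\log(1/\delta)$ for every value of $\omega$. None of these works confines all right-hand sides to one small subspace. Affine scaling (Monteiro et al., 1990) uses one direction under a different normalization, which we discuss in Section 3. Our use of the variable $\sqrt{xs}$ follows Jansen et al. (1996).

**Iteration lower bounds.** The bounds of Todd and Ye (1996), Deza et al. (2008) and Allamigeon et al. (2018) come from the shape of the central path. Ours come from the restriction on $z$: the ordinary short step method solves our programs in $O(\sqrt nL)$ iterations. We know of no earlier bounds for reusing a sketch in (1).

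**Sketching.** Fixed and fresh sketches have been compared for least squares (Lacotte and Pilanci, 2019) and ridge regression (Ma et al., 2026). Adaptive attacks defeat a sketch by finding inputs that it estimates badly (Hardt and Woodruff, 2013; Cohen and Stemmer, 2026). Here a large kernel is not enough for a lower bound, as Theorem 1.3(a) shows.

**Ellipsoid fitting.** The problem of fitting a centered ellipsoid through $n$ Gaussian points in $\mathbb R^r$ goes back to Saunderson et al. (2012). A fit exists for $n\le r^2/\mathrm{polylog}(r)$ (Potechin et al., 2023; Kane and Diakonikolas, 2023), and even for $n\le cr^2$ (see Bandeira et al., 2024). Our Lemma 2.2 is a robust version of the first result. Its proof uses the identity perturbation construction from that literature.

**Notations.** Products, quotients and square roots of vectors are entrywise. We write $\mathbf 1_I$ for the indicator vector of $I$, $z_I$ for the restriction of $z$ to $I$, and $Z_j$ for row $j$ of $Z$. An unmarked norm is the Euclidean or operator norm. We put
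$$v=\sqrt{xs},\qquad d=\sqrt{x/s},\qquad p=\delta_x/x,\qquad q=\delta_s/s.$$
Finally, $P$ is the orthogonal projection onto the range of $\mathrm{diag}(d)A^\top$, and $Q=I-2P$ is the associated reflection.

## 2. Technique overview

### 2.1. The loss of a sketched step

The solution of (1) satisfies $vp=(I-P)z$ and $vq=Pz$. Hence $z=v(p+q)$ and $Qz=v(p-q)$.

**Lemma 2.1 (Loss identity).** *If $\|p\|_\infty,\|q\|_\infty\le1/2$, then*
$$v^{\rm new}=v+\tfrac12z-e,\qquad e=\tfrac v2\big(\sqrt{1+p}-\sqrt{1+q}\big)^2.$$
*The loss $e$ satisfies*
$$
\frac{v_j(p_j-q_j)^2}{12}\le e_j\le\frac{v_j(p_j-q_j)^2}{4},\qquad e_j=\frac{(Qz)_j^2}{8v_j}\big(1+O(|p_j|+|q_j|)\big).\tag{2}
$$

*Proof.* We have $v^{\rm new}=v\sqrt{(1+p)(1+q)}$, and expanding the square gives the identity. For (2), write $e=v(p-q)^2/\big(2(\sqrt{1+p}+\sqrt{1+q})^2\big)$. ∎

Thus $v$ changes modulo $V$ only through the losses. A run takes $v$ from $\mathbf 1$ to a vector with entries $O(\sqrt\delta)$. Its total loss must therefore lie within $O(\sqrt\delta)$ of $V+\mathbb R\mathbf 1$ in every coordinate. One way to arrange this is to take about $\delta^{-1/2}$ tiny steps. Another is to create additional losses that even out the existing ones.

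### 2.2. Recentering through ellipsoid fitting

A step $z$ followed by $-z$ has no first-order effect, and lowers $v$ by about $(Qz)^2/(4v)$. Let $W=QR^\top$. Such pairs of steps along $R^\top y_1,\dots,R^\top y_r$ lower $v_j$ in proportion to $W_j^\top MW_j$, where $M=\sum_ly_ly_l^\top$.

The matrix $M$ has about $r^2/2$ free entries. So $r\approx\sqrt n$ rows may control all $n$ coordinates, provided that $M$ can be kept positive semidefinite.

**Lemma 2.2 (Robust ellipsoid fitting).** *Let $W\in\mathbb R^{n\times r}$ be standard Gaussian, with $C\sqrt n\log^2n\le r\le n$. With probability at least $1-n^{-4}$, all rows of $W$ have norm at most $2\sqrt r$, and for every $\|g\|\le1/20$ there is $0\preceq M\preceq2I/r$ with $\mathrm{diag}(WMW^\top)=\mathbf 1+g$.*

The reflection $Q$ depends on the iterate and hence on $R$. We handle this by staying so close to the true central path that $Q$ can be compared with a reflection determined by the program alone.

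**Algorithm 1** Central path method with one reused sketch

1. Set $r=\lceil C_1\sqrt n\log^2n\rceil$, $F=c_1/(\sqrt n\log n)$, $h=\frac1{20}\sqrt{F/(rn)}$ and $\tau=1$.
2. Draw one standard Gaussian matrix $R\in\mathbb R^{r\times n}$.
3. While $\tau>\sqrt\delta/2$, perform the following round.
   - *Advance.* Take $r$ steps with $z=-2h\tau\mathbf 1$. Then set $\tau\leftarrow(1-rh)\tau$.
   - *Fit.* Set $g=4(v/\tau-\mathbf 1)/F$ and $W=QR^\top$. Minimize $\|\mathrm{diag}(WMW^\top)-\mathbf 1-g\|$ over $0\preceq M\preceq2I/r$.
   - *Split.* Write $M=\sum_{l=1}^ry_ly_l^\top$ with $\|R^\top y_l\|_\infty,\|Wy_l\|_\infty\le C\sqrt{\log n/r}$.
   - *Recenter.* For each $l$, step with $z_l=\tau\sqrt F R^\top y_l$ and then with $-z_l$. Afterwards set $\tau\leftarrow(1-F/4)\tau$.

### 2.3. Lower bounds through certificates

To rule out recentering, we construct a program and a vector $u$, essentially orthogonal to $V+\mathbb R\mathbf 1$, such that $\langle u,e\rangle$ dominates the squared size of every allowed step. Losses then cannot cancel in the direction $u$. Any $T$ steps that make constant progress accumulate loss $\Omega(1/T)$ in this direction, while the last iterate tolerates only $O(\sqrt\delta)$.

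For a public sketch, most variables act as *sensors* that measure $z$. A few *traps* amplify these measurements and therefore suffer much larger losses. The certificate compares the traps with the sensors. A method could disable a single trap by holding an offset inside its neighborhood, so we use many thresholds and a frame that remains stable when some of its vectors are removed.

For a secret sketch, we use small blocks at random positions. Their losses sample bilinear forms on $V$. When $r^2\ll n$, these samples span the required space of forms, and the certificate is the solution of a linear system.

## 3. Comparison between fresh and reused sketching

| Sketch | Rows | Width $\theta$ | Iterations |
|---|---|---|---|
| Fresh (Song and Yu, 2021) | $n^{1/2+o(1)}$ per iteration | constant | $n^{1/2+o(1)}L$ |
| Reused, public | $\le cn^{2/3}/L^{7/3}$ | $1/2$ | $\Omega(\delta^{-1/2})$ |
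| Reused, secret | $\le c\sqrt n/L^{5/2}$ | $n^{-1/2}$ | $\Omega(\delta^{-1/2})$ |
| Reused, secret | $O(\sqrt n\log^2n)$ | $n^{-1/2}$ | $O(nL\log^{3/2}n)$ |

Table 1: Fresh and reused sketches. The last row assumes $\delta\ge\exp(-n)$.

### 3.1. Exact weights vs. approximate weights

System (1) is Eqs. (5)–(6) of Song and Yu. Their implementation replaces $d$ by a lazily maintained approximation $\bar d$, so that the first equation becomes $\delta_x/\bar d+\bar d\delta_s=z$. We do not analyze that particular update rule.

Some restriction on $\bar d$ is necessary for a lower bound, because freely chosen weights can encode the solution. For the step between central points with $v=\tau\mathbf 1$ and $v'=\tau'\mathbf 1$,
$$z_j=2\tau'\cosh\log(d_j'/\bar d_j)-2\tau\cosh\log(d_j/\bar d_j).$$
By the intermediate value theorem, some $\bar d_j$ between $d_j$ and $d'_j$ gives $z_j=2(\tau'-\tau)$. With such weights, the single row $\mathbf 1^\top$ follows the path exactly.

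### 3.2. Normalization and open ranges

The rate $\delta^{-1/2}$ is tied to the factor $\sqrt{XS}$ in (1). With $XS$ in its place, the row $\mathbf 1^\top$ gives the polynomial affine scaling method of Monteiro et al. (1990).

We leave open the case of public sketches beyond $n^{2/3}$ dimensions, the secret threshold in wider neighborhoods, and the best power of $n$ in Theorem 1.3(a).

## A. Preliminaries

**Fact A.1 (Kashin, 1977).** *There is $c_K\in(0,1]$ such that, for all $r'\le r$, some $\Xi\in\mathbb R^{2r\times r'}$ satisfies $\Xi^\top\Xi=2rI$ and $\|\Xi y\|_1\ge2c_Kr\|y\|$ for all $y$.*

**Fact A.2 (Tropp, 2011a).** *Let $Y_1,\dots,Y_m$ be positive semidefinite $D\times D$ matrices of norm at most $\kappa$ with average $I$. The sum of $N$ of them, sampled without replacement, has norm above $2N$ with probability at most $D\exp(-N/(3\kappa))$.*

**Fact A.3 (Tropp, 2011b).** *Let $Y_k$ be symmetric $D\times D$ martingale differences with $\|Y_k\|\le B$ and $\|\sum_k\mathbf E_{k-1}Y_k^2\|\le\sigma^2$. Then*
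$$\Pr\Big[\big\|\textstyle\sum_kY_k\big\|\ge a\Big]\le2D\exp\Big(-\dfrac{a^2}{2\sigma^2+2Ba/3}\Big).$$

We also use the scalar Bernstein inequality for sampling without replacement (Hoeffding, 1963).

The next lemma is a form of outlier removal, in the spirit of Dunagan and Vempala (2004).

**Lemma A.4 (Flat coordinates).** *Let $\mathbf 1\in V$, $\dim V\le r$ and $\eta=\delta/n^3$. There are a set $U$ of size $m\ge0.9n$ and a matrix $Z\in\mathbb R^{U\times r'}$, with $r'\le r$, such that:*

1. *the first column of $Z$ is $\mathbf 1$, and $Z^\top Z=mI$;*
2. *$\|Z_j\|^2\le\kappa:=CrL$ for all $j\in U$;*
3. *for every $z\in V$, the vector $z_U$ is within $\eta\|z\|$ of the range of $Z$.*

*Proof.* Let the columns of $B$ be an orthonormal basis of $V$. Put $H(U)=\eta^2I+\sum_{j\in U}B_jB_j^\top$ and $\lambda=(10r/n)\log(1+\eta^{-2})$. Choose $U$ to minimize $\log\det H(U)+\lambda(n-|U|)$. Comparison with $U=[n]$ gives $|U|\ge0.9n$.

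Deleting $j\in U$ changes the objective by $\log(1-B_j^\top H(U)^{-1}B_j)+\lambda$, which must be nonnegative. Hence $B_j^\top H(U)^{-1}B_j\le\lambda$, and
$$z_j^2\le\lambda(\|z_U\|^2+\eta^2\|z\|^2)\qquad(z\in V,\ j\in U).\tag{3}$$

Define $\mathcal Cz=z_U-\bar z\mathbf 1$ on $V$, where $\bar z$ is the mean of $z_U$. Let $V_+$ be spanned by the right singular vectors of $\mathcal C$ with singular value at least $\eta$. For $z\in V_+$, the vector $z-\bar z\mathbf 1\in V$ has norm at most $3\|z\|\le3\|\mathcal Cz\|/\eta$. By (3), $(\mathcal Cz)_j^2\le10\lambda\|\mathcal Cz\|^2$.

Take $Z/\sqrt m$ to be an orthonormal basis of $\mathbb R\mathbf 1\oplus\mathcal CV_+$. Then $\|Z_j\|^2\le1+10\lambda m$. Property 3 holds because the discarded singular values are below $\eta$. ∎

**Conventions for both lower bounds.** We add $\mathbf 1$ to $V$, which at most doubles $r$, and apply Lemma A.4. We may assume that $\delta$ is below a small constant and that the run has $T\le\delta^{-1/2}$ steps. We stop it at the first point with $t\le\delta$.

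Every step has $|z_j|\le v_j\le2\sqrt t$, so
$$z_U/\sqrt t=Zy+w\quad\text{for some $y$, with }\|w\|\le\delta/n^2.\tag{4}$$
Suppose $u$ is supported on $U$, $Z^\top u=0$ and $\|u\|\le Cn$. Summing Lemma 2.1 over the run then gives
$$\sum_{\rm steps}\langle u,e\rangle\le|\langle u,v^{\rm last}\rangle|+C\sqrt\delta.\tag{5}$$

**Lemma A.5 (One row).** *Every strictly feasible program has an $(\mathbb R\mathbf 1,\theta)$-run to accuracy $\delta$ with $O(n/(\theta\sqrt\delta))$ steps.*

*Proof.* Let $a=c\theta\sqrt\delta/n$ and start with $\tau=1$. Step with $z=-2a\sqrt\tau\,\mathbf 1$ and set $\tau\leftarrow\tau-a\sqrt\tau$, until $\tau\le\sqrt\delta$. This takes $O(1/a)$ steps and keeps $\tau\ge\sqrt\delta/2$.

While $v\ge\tau/2$, we have $\|p\|,\|q\|\le Ca\sqrt{n/\tau}\le\theta$, and (2) gives $\|e\|_1\le Ca^2n$. Therefore $0\le\tau-v_j\le Can\le\theta\tau/10$ throughout. This maintains $v\ge\tau/2$ and verifies Definition 1.1. ∎

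## B. Public sketches: proof of Theorem 1.2

Let $G=C_0L$, where $C_0$ is a large constant. Until $C_0$ is fixed in Lemma B.1, other constants do not depend on it. The constant in the hypothesis of the theorem is chosen last.

Put $K=6/c_K$. Let $\Lambda$ consist of the numbers $\pm(\delta/n)(1+1/G)^i$ for $i=0,1,\dots$, up to the first magnitude exceeding $2K$. Then $|\Lambda|=\Theta(GL)$. Put $N=4r|\Lambda|$. The hypothesis makes $r^{3/2}L^{7/2}/n$ as small as we wish, so we may assume
$$G\le n,\qquad N\le m/4,\qquad GN\sqrt\kappa/m\le1/2,\qquad 8(GN/m)^2\le1/C_0.\tag{6}$$

### B.1. The certificate

Let $\Pi=ZZ^\top/m$. There is a set $\mathcal T\subset U$ of size $N$ with
$$Z_{\mathcal T}^\top Z_{\mathcal T}\preceq2NI,\qquad\|\Pi\mathbf 1_{\mathcal T}\|_\infty\le2N/m.\tag{7}$$
Indeed, choose $\mathcal T$ uniformly and note that $N/\kappa\ge cC_0\log n$. The first bound follows from Fact A.2. For uniform $l\in U$, the variable $\langle Z_j,Z_l\rangle$ has mean $1$, second moment at most $\kappa$, and magnitude at most $\kappa$. Bernstein's inequality and a union bound over $j$ give the second bound.

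Put $\mathcal S=U\setminus\mathcal T$ and $u=(\mathbf 1_{\mathcal T}-\Pi\mathbf 1_{\mathcal T})/N$. Then $Z^\top u=0$, $\|u\|_1\le3$, and
$$u_j\ge\frac1{2N}\ \text{ on }\mathcal T,\qquad|u_j|\le\frac2m\ \text{ on }\mathcal S,\qquad Z_{\mathcal S}^\top Z_{\mathcal S}\succeq\frac m2I.\tag{8}$$

### B.2. The linear program

Let $\xi_1,\dots,\xi_{2r}$ be the rows of the matrix in Fact A.1. Split $\mathcal T$ into pairs $\{\alpha^+,\alpha^-\}$ indexed by $\alpha=(l,\lambda)\in[2r]\times\Lambda$. Put $a_\alpha=(G/m)Z_{\mathcal S}\xi_l$.

The dual slacks range over the affine space
$$s_{\alpha^+}-s_{\alpha^-}=\langle a_\alpha,s_{\mathcal S}\rangle-G\lambda\quad\text{for all }\alpha.\tag{9}$$
The primal affine space is parametrized by real numbers $f_\alpha$:
$$x_{\alpha^\pm}=1\pm f_\alpha,\qquad x_{\mathcal S}=\mathbf 1-\sum_\alpha(f_\alpha-f_\alpha^0)a_\alpha,\qquad x_j=1\ \ (j\notin U).$$
Here $f^0_\alpha\in(-1,1)$ solves $\frac1{1+f}-\frac1{1-f}=\langle a_\alpha,\mathbf 1\rangle-G\lambda$.

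The two direction spaces are orthogonal and have dimensions $n-N/2$ and $N/2$. They therefore define a standard form program. The choice $f=f^0$, $s=1/x$ is its central point with $xs=\mathbf 1$.

Every feasible point has $|f_\alpha|\le1$. Thus, for $j\in\mathcal S$,
$$|x_j-1|\le2|\Lambda|\frac Gm\|\Xi Z_j\|_1\le\frac{GN\sqrt\kappa}m\le\frac12.$$
Along a run, it follows that
$$t/3\le s_j\le3t\qquad(j\in\mathcal S).\tag{10}$$

### B.3. Every step increases the certificate

For one step, define
$$E_{\mathcal T}=\frac1N\sum_{j\in\mathcal T}(p_j^2+q_j^2),\qquad E_{\mathcal S}=\frac1m\sum_{j\in\mathcal S}(p_j^2+q_j^2).$$

**Lemma B.1.** *If $C_0$ is large enough, every step satisfies $\langle u,e\rangle\ge\sqrt t\,E_{\mathcal S}-C\delta$.*

*Proof.* **The traps detect the step.** Let $\hat s=Z_{\mathcal S}^\top s_{\mathcal S}/m$, and let $\hat\delta$ be its change in this step. By (10), $\|\hat s\|\le3t$.

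Call $l$ *good* if $|\langle\xi_l,\hat s\rangle|\le Kt$. At most $c_K^2r/2$ indices are not good. By Cauchy–Schwarz, they contribute at most $c_Kr\|\hat\delta\|$ to $\|\Xi\hat\delta\|_1$. Fact A.1 then gives
$$\sum_{l\text{ good}}\langle\xi_l,\hat\delta\rangle^2\ge c_K^2r\|\hat\delta\|^2/2.$$

Since $\delta<t\le2$, each good $l$ has a threshold $\lambda\in\Lambda$ with $G|\langle\xi_l,\hat s\rangle-\lambda|\le Kt$. For the pair $\alpha=(l,\lambda)$, the two slacks differ by at most $Kt$. One of $x_{\alpha^\pm}$ is at least $1$, so both slacks are at most $(K+2)t$. Taking differences in (9) gives
$$G|\langle\xi_l,\hat\delta\rangle|\le Ct(|q_{\alpha^+}|+|q_{\alpha^-}|).$$
Square this and sum over good $l$. Since $N/(rG^2)\le C/C_0$, we obtain
$$\|\hat\delta\|^2\le Ct^2E_{\mathcal T}/C_0.\tag{11}$$

**The traps barely move the sensors.** The change in $f$ has squared norm at most $4NE_{\mathcal T}$. The matrix with columns $a_\alpha$ has squared norm at most $G^2N/(2m)$. Using $x_{\mathcal S}\ge1/2$ and (6),
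$$\frac1m\sum_{j\in\mathcal S}p_j^2\le8(GN/m)^2E_{\mathcal T}\le E_{\mathcal T}/C_0.\tag{12}$$

**The traps move more than the sensors.** Take $y,w$ from (4). By (8), $\|y\|^2\le C(E_{\mathcal S}+\delta)$. Consider
$$J=\frac1{mt^{3/2}}\sum_{j\in\mathcal S}z_j(\delta_s)_j=\frac1m\sum_{j\in\mathcal S}\frac{v_js_j}{t^{3/2}}(p_j+q_j)q_j.$$
The coefficients $v_js_j/t^{3/2}$ lie between two positive constants. Hence (12) gives $J\ge cE_{\mathcal S}-CE_{\mathcal T}/C_0$. On the other hand, (4) gives $J\le\|y\|\|\hat\delta\|/t+C\delta$. Together with (11) and the AM–GM inequality, this yields
$$E_{\mathcal S}\le C(E_{\mathcal T}/C_0+\delta).\tag{13}$$

**Motion of the traps causes loss.** By (7),
$$\frac1N\sum_{j\in\mathcal T}(p_j+q_j)^2\le C(\|y\|^2+\delta)\le C(E_{\mathcal S}+\delta).$$
Since $(p-q)^2+(p+q)^2=2(p^2+q^2)$, (13) shows for large $C_0$ that
$$\frac1N\sum_{j\in\mathcal T}(p_j-q_j)^2\ge E_{\mathcal T}-C\delta.$$
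Now (2) and (8) give $\langle u,e\rangle\ge\sqrt t\,(cE_{\mathcal T}-CE_{\mathcal S}-C\delta)$. Apply (13) once more and fix $C_0$ sufficiently large. ∎

*Proof of Theorem 1.2.* Consider the steps up to the first point with $t\le1/6$. By (10), every slack in $\mathcal S$ falls from $1$ to at most $1/2$ during these steps. So each $j\in\mathcal S$ has $\sum|q_j|\ge c$, and hence $\sum q_j^2\ge c/T$.

Summing Lemma B.1 over the whole run gives $\sum\langle u,e\rangle\ge c/T-CT\delta$. By (5) and $\|u\|_1\le3$, the same sum is at most $C\sqrt\delta$. Since $T\delta\le\sqrt\delta$, we conclude that $T\ge c/\sqrt\delta$. ∎

## C. One secret sketch: proof of Theorem 1.3(a)

### C.1. Robust ellipsoid fitting

*Proof of Lemma 2.2.* Put $\omega_j=W_j/\|W_j\|$ and $K_{jl}=\langle\omega_j,\omega_l\rangle^2$. Each event below fails with probability at most $n^{-5}$. Standard Gaussian estimates give
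$$\big|\|W_j\|^2/r-1\big|\le\Delta:=C\sqrt{\log n/r}\ \text{ for all }j,\qquad\sum_j\omega_j\omega_j^\top\preceq\frac{Cn}rI.\tag{14}$$

**We first show that $K\succeq I/2$.** Let $X_j=\omega_j\omega_j^\top-I/r$. The Gram matrix of the $X_j$ is $K-\mathbf 1\mathbf 1^\top/r=(1-1/r)I+H$, where $H$ has zero diagonal. Reveal the $\omega_j$ in order and write
$$H=\sum_j\big(\mathbf 1_{\{j\}}k_j^\top+k_j\mathbf 1_{\{j\}}^\top\big),\qquad k_j=(\langle X_l,X_j\rangle)_{l<j}.$$
Each $k_j$ has conditional mean zero.

For traceless symmetric $B$, we have $\mathbf E\langle B,X_j\rangle^2=2\|B\|_F^2/(r(r+2))$. Stop the sum when its norm first exceeds $1/3$. Until then, $k_j$ has conditional covariance at most $3I/r^2$, so the predictable variation is at most $6n/r^2$.

Except with conditional probability $n^{-10}$, all entries of $k_j$ are $O(\log n/r)$, and so $\|k_j\|\le C\sqrt n\log n/r$. Replace $k_j$ by zero when this norm bound fails, and subtract the resulting conditional mean. That mean has norm at most $n^{-9}$, and the covariance does not increase. Fact A.3 bounds the modified stopped sum by $1/4$, since $r\ge C\sqrt n\log^2n$. With the required probability no truncation occurs, so the sum is never stopped. Hence $\|H\|\le1/3$ and $K\succeq I/2$.

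**We now construct $M$.** Define
$$\mathcal M(a)=\sum_l(K^{-1}a)_l\,\omega_l\omega_l^\top.$$
Then $\omega_j^\top\mathcal M(a)\omega_j=a_j$ and $\|\mathcal M(a)\|_F^2=a^\top K^{-1}a\le2\|a\|^2$. Also, $K^{-2}\preceq4I$ implies
$$\sum_j\mathcal M(\mathbf 1_{\{j\}})^2\preceq4\sum_l\omega_l\omega_l^\top\preceq(Cn/r)I.$$

Condition on the directions and on the length bounds in (14). The numbers $\lambda_j=r/\|W_j\|^2$ remain i.i.d. Their mean is $\bar\lambda=1+O(\Delta)$, and $|\lambda_j-\bar\lambda|\le C\Delta$. Fact A.3, with $B=C\Delta$ and $\sigma^2=C\Delta^2n/r$, gives $\|\mathcal M(\lambda-\bar\lambda\mathbf 1)\|\le1/4$.

For any $\|g\|\le1/20$, set
$$rM=\bar\lambda I+\mathcal M(\lambda-\bar\lambda\mathbf 1)+\mathcal M(\lambda g).$$
The last term has norm at most $1/10$. Thus $0\preceq rM\preceq2I$ and $W_j^\top MW_j=1+g_j$. ∎

### C.2. Stability of the reflection

**Lemma C.1.** *Suppose two strictly feasible points have $v,v'\ge\tau/2$ and $\|v-v'\|\le\varepsilon\tau$, where $\varepsilon\le1/2$. If $\|z\|_\infty,\|Qz\|_\infty\le\beta$, then*
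$$\|Q'z-Qz\|\le C\varepsilon\beta,\qquad\|(Q'z)^2-(Qz)^2\|\le C\varepsilon\beta^2.$$

*Proof.* Let $\rho=\log(d'/d)$. Orthogonality of feasible directions gives
$$0=\langle x-x',s-s'\rangle=\|v-v'\|^2-2\sum_jv_jv_j'(\cosh\rho_j-1).$$
Hence $\|\rho\|\le2\varepsilon$.

Put $a=(I-P)z$ and $b=Pz$, whose entries are at most $\beta$ in magnitude. The vectors $a'=a\exp(-\rho)$ and $b'=b\exp(\rho)$ are within $C\varepsilon\beta$ of $a$ and $b$, and they satisfy $Q'(a'+b')=a'-b'$. Since $Qz=a-b$ and $Q'$ is orthogonal, the first bound follows. The second follows by factoring the difference of squares. ∎

### C.3. Analysis of Algorithm 1

Choose $c_1$ small and then $C_1$ large. Since $h=\Theta(1/(n\log^{3/2}n))$, there are $O(L/(rh))\le n^2$ rounds and $O(nL\log^{3/2}n)$ steps.

The values of $\tau$ are deterministic. For each *Fit* stage, let $Q_0$ be the reflection at the central point with $v=\tau\mathbf 1$. It does not depend on $R$, so $Q_0R^\top$ is standard Gaussian. With probability at least $1-1/n$, the conclusion of Lemma 2.2 holds for all these matrices and for $R^\top$. Assume this event.

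We prove by induction that each round starts with
$$\|v/\tau-\mathbf 1\|\le F/200.\tag{15}$$

**Advance.** Note that $rh=o(1)$. Each step has $\|p\|,\|q\|\le3h\sqrt n\le n^{-1/2}$ and $\|e\|_1\le2h^2n\tau$. The $r$ losses therefore have total norm at most $F\tau/200$. After updating $\tau$, we have $\|v/\tau-\mathbf 1\|\le F/80$, so $\|g\|\le1/20$. Let $Q_1$ be the reflection at this point.

**Split.** Apply Lemma C.1 to $z=R^\top y$ for unit vectors $y$. This gives $\|(Q_1-Q_0)R^\top\|\le CF\sqrt r$. Hence the rows of $R^\top$, $Q_0R^\top$ and $Q_1R^\top$ all have norm at most $3\sqrt r$.

Given any $0\preceq M\preceq2I/r$, take $y_l=M^{1/2}o_l$ for a uniformly random orthonormal basis $o_1,\dots,o_r$. By concentration on the sphere, with probability at least $1/2$ all these rows have inner product at most $C\sqrt{\log n/r}$ in magnitude with every $y_l$. So the required splitting exists and can be found by repeated sampling.

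**Fit.** Lemma 2.2 gives an exact fit for $Q_0R^\top$. Split that fit as above and apply Lemma C.1 to each $R^\top y_l$. This shows that the minimum for $W=Q_1R^\top$ is at most $CF\log n=o(1)$. Therefore
$$\Big\|\sum_l(Q_1z_l)^2-\tau^2F(\mathbf 1+g)\Big\|=o(\tau^2F).\tag{16}$$

**Recenter.** We have $\|z_l\|_\infty,\|Q_1z_l\|_\infty\le\tau\beta$, where $\beta^2=CF\log n/r$. Our choice of $C_1$ ensures $\beta\le F$. Put $\varepsilon=F\sqrt n=c_1/\log n$.

We claim that $\|v/\tau-\mathbf 1\|_\infty\le F$ throughout this stage. While this holds, Lemma C.1 gives $\|Qz_l\|_\infty\le2\tau\beta$, so $\|p\|_\infty,\|q\|_\infty\le2F$. By (2) and Lemma C.1,
$$\big\|e-(Q_1z_l)^2/(8\tau)\big\|\le C\varepsilon\tau\beta^2.$$
Over at most $2r$ steps, these errors sum to at most $Cc_1\tau F$.

At any moment, $|v_j/\tau-1|$ is thus bounded by the sum of four terms:

- the initial error, at most $F/80$;
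- a step that has not yet been reversed, at most $\beta/2$;
- a partial sum of the main loss terms, at most $F/3$ by (16);
- the accumulated error, at most $Cc_1F$.

Their sum is below $F$, which proves the claim.

At the end of the stage, the first-order terms have cancelled. By (16), the total loss is within $(Cc_1+o(1))\tau F$ of $\tau F(\mathbf 1+g)/4$ in Euclidean norm. The stage began at $v=\tau(\mathbf 1+Fg/4)$, so it ends within the same distance of $\tau(1-F/4)\mathbf 1$. For small $c_1$, this restores (15).

All iterates have $\|xs/t-\mathbf 1\|_\infty\le5F\le n^{-1/2}$ and $t\le2$. All relative steps are at most $n^{-1/2}$, and the last point has $t\le\delta$. This proves Theorem 1.3(a). ∎

## D. Smaller secret sketches: proof of Theorem 1.3(b)

Put $\theta=n^{-1/2}$. We give a distribution on programs that is hard for each fixed $V$ with probability at least $1-1/n$. Averaging then gives one program for any distribution on $V$.

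### D.1. The random linear program

Let $I_0=\lceil\log_2(2/\delta)\rceil$. The program is a direct sum of the following blocks.

- There are $\lfloor n/100\rfloor$ *quads*, each with $x_1+x_2+x_3+x_4=4$ and $s_1=s_2=s_3=s_4$.
- For each $\lambda=2^{1-i}$ with $0\le i\le I_0$, there are $\lfloor n/(100(I_0+1))\rfloor$ *pairs*, each with $x_1+x_2=2$ and $s_1-s_2=\lambda$.
- Every remaining variable has $x_j=1$ and an unconstrained slack.

Assign the coordinates to these slots by a uniform permutation. Every block is strictly feasible. On a quad or a pair, $Q=I-2dd^\top/\|d\|^2$.

Call a block *good* if all its coordinates lie in $U$. Since $|U|\ge0.9n$, hypergeometric concentration gives the following with probability $1-O(n^{-2})$: there are $k\ge n/1000$ good quads, and at least $cn/L$ good pairs for every $\lambda$.

Write $y=(h,\tilde y)$, separating the coefficient of the constant column of $Z$. Let $\tilde Z$ consist of the other columns. For a good quad with coordinates $j_1,\dots,j_4$, define
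$$\phi=(\tilde Z_{j_2}-\tilde Z_{j_1})\otimes(Z_{j_3}+Z_{j_4}).$$

**Lemma D.1.** *With probability $1-O(n^{-2})$, we have $\sum_{\rm good\ quads}\phi\phi^\top\succeq cnI$.*

*Proof.* Condition on which slots land in $U$. The good quads are then filled by sampling without replacement from $U$. By Fact A.2, with the required probability the Gram matrix of all $4k$ sampled rows is at most $8kI\preceq mI/10$. Reveal the quads in order, and stop if this bound fails.

Before stopping, the set $\mathcal R$ of remaining rows satisfies $0.8mI\preceq Z_{\mathcal R}^\top Z_{\mathcal R}\preceq mI$, even after two more rows are deleted. For $z=Zy$ and distinct uniform $j,j'\in\mathcal R$, it follows that
$$\mathbf E(z_j+z_{j'})^2=\Theta(\|y\|^2),\qquad\mathbf E(z_j-z_{j'})^2=\Theta(\|\tilde y\|^2).$$
The first estimate uses $\mathbf Ez_jz_{j'}\ge-\mathbf Ez_j^2/(|\mathcal R|-1)$. The second uses $\mathrm{Var}(z_j)=\min_a\mathbf E(z_j-a)^2$ and the fact that $\mathbf 1$ is a column of $Z$.

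Conditioning first on $j_1,j_2$, we obtain $cI\preceq\mathbf E[\phi\phi^\top\mid\text{past}]\preceq CI$. Also $\|\phi\|^2\le16\kappa^2$. Apply Fact A.3 to the stopped, centered sum with $B=C\kappa^2$ and $\sigma^2=C\kappa^2k$. A deviation of $ck/2$ has probability at most $2r^2\exp(-cn/\kappa^2)$, which is $O(n^{-2})$ by the hypothesis on $r$. ∎

### D.2. The certificate

Define $g$ by
$$n\langle g,\tilde y\rangle=\sum_{\rm good\ pairs}(z_2-z_1)\qquad\text{for }z=Zy.$$
Cauchy–Schwarz gives $\|g\|\le1$.

Let $\Gamma=C_2L$ for a large constant $C_2$. By Lemma D.1, there are weights $\omega_B$ on the good quads such that, for all $z=Zy$ and $z'=Zy'$,
$$\sum_B\omega_B(z_2-z_1)(z_3'+z_4')=n\big(\Gamma\langle\tilde y,\tilde y'\rangle+2h'\langle g,\tilde y\rangle\big).\tag{17}$$
The form on the right has Frobenius norm at most $Cn\Gamma\sqrt r$. The least-norm solution therefore has $\|\omega\|\le C\Gamma\sqrt{nr}$.

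Set $u=(\omega_B,-\omega_B,0,0)$ on each good quad, $u=(-1,1)$ on each good pair, and $u=0$ elsewhere. Taking $z'=\mathbf 1$ in (17) shows that $Z^\top u=0$. Moreover, $\|u\|\le C\Gamma\sqrt{nr}\le Cn$.

**Lemma D.2.** *With $y$ as in (4), every step satisfies $\langle u,e\rangle\ge c\sqrt t\,n\|y\|^2/L-C\delta$.*

*Proof.* Write $\zeta=Zy$. On a quad, the slacks are equal, so $Q=I-\mathbf 1\mathbf 1^\top/2+O(\theta)$. Hence
$$(Q\zeta)_1^2-(Q\zeta)_2^2=(\zeta_2-\zeta_1)(\zeta_3+\zeta_4)+O(\theta\|\zeta_B\|^2).$$
By (17), the main terms from the quads contribute at least $n(\Gamma\|\tilde y\|^2-2|h|\|\tilde y\|)$ to $\langle u,(Q\zeta)^2\rangle$.

On a pair, let $\nu=d_2/d_1=(v_2/v_1)(1+\lambda/s_2)$. Direct calculation gives
$$(Q\mathbf 1)_2^2-(Q\mathbf 1)_1^2=\frac{8\nu(\nu^2-1)}{(1+\nu^2)^2}.$$
This is always at least $-C\theta$. We have $t/3\le s_2\le2t$, so it is at least $c$ when $\lambda\in[t/2,t]$. Such a $\lambda$ exists because $\delta<t\le2$. Since $Q$ is orthogonal on each block, the pairs contribute at least
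$$nh^2(c/L-C\theta)-Cn\big(|h|\|\tilde y\|+\|\tilde y\|^2\big).$$
For large $C_2$, these two contributions add up to at least $cn\|y\|^2/L$.

It remains to bound the errors. Those from the quads and from (2) total at most
$$C\theta\|u\|\,\|\zeta\|_\infty\|\zeta\|\le C\theta\,\Gamma\sqrt{nr}\sqrt{\kappa m}\,\|y\|^2\le CC_2\sqrt n\,rL^{3/2}\|y\|^2.$$
The hypothesis $rL^{5/2}\le c\sqrt n$ makes this at most half of the main term. Finally, the remainder $w$ in (4) contributes $O(\delta)$. ∎

*Proof of Theorem 1.3(b).* On each quad, $\delta_x$ and $\delta_s$ are orthogonal. So a step changes $\sum_jx_js_j$ on that quad by $\sum_jv_jz_j$. By the first point with $t\le1/2$, this sum has fallen from $4$ to at most $3$.

Averaging over the good quads and using (4), we get $\sum\|y\|\ge c$ over these steps, and hence $\sum\|y\|^2\ge c/T$. Lemma D.2 now gives
$$\sum_{\rm steps}\langle u,e\rangle\ge\frac{cn}{LT}-C\sqrt\delta.$$

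Since $u\perp\mathbf 1$ and the last point lies in the neighborhood of width $n^{-1/2}$, we have $|\langle u,v^{\rm last}\rangle|\le\|u\|\sqrt\delta$. Therefore (5) yields
$$T\ge\frac{c\sqrt n}{L^2\sqrt{r\delta}}\ge\frac c{\sqrt\delta}.\qquad∎$$
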